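# Classifying the Elimination Scoring Rules That Are Independent of Clones

Claude

*Autonomous unpublished manuscript*

## Abstract

Instant Runoff Voting (IRV) is an elimination scoring rule: it repeatedly deletes a candidate of lowest positional score. For ballots that may contain ties, Delemazure and Peters proved that Approval-IRV is the only such rule with monotone scores that is independent of clones and respects cohesive majorities.

We drop both the majority axiom and monotonicity, and find the rules that remain. We consider rules that are defined for every number of candidates, break ties in all possible ways, and have a unique winner in at least one contested election. Up to reading the ballots upside down, those that are independent of clones form two explicit families, with seven and six parameters.

On linear orders, only the scores $(1,0,\dots,0,q)$ with $0\le q<2$ survive, followed by a majority runoff. Hence IRV is the only non-trivial elimination scoring rule with monotone scores that is independent of clones. This answers a question of Freeman, Brill, and Conitzer (2014), and it becomes false under every fixed bound on the number of candidates. Finally, we show that the characterization of Approval-IRV holds for arbitrary real scores, with the majority axiom imposed only on elections with at most four candidates.

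## 1 Introduction

Instant Runoff Voting (IRV) elects a candidate by deleting, round after round, whoever has the fewest first places. One of the main arguments for it is *independence of clones* (Tideman, 1987): a candidate is neither helped nor harmed when near-copies of a candidate enter the race.

Counting first places is only one way to decide who is deleted. Any system of positional scores gives an *elimination scoring rule* (Smith, 1973). The choice is especially wide when voters may rank candidates equally, since each pattern of ties can have its own score vector. One such rule is *Approval-IRV*, in which a voter gives a point to each of her best remaining candidates. In this paper we ask which elimination scoring rules share the clone independence of IRV and Approval-IRV.

**Earlier work.** The closest result is the main theorem of Delemazure and Peters (2024). Among elimination scoring rules with monotone scores, they characterize Approval-IRV by independence of clones together with *respect for cohesive majorities*. They use the second axiom throughout their proof, even for linear orders. They also give one further rule that satisfies the first axiom alone.

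For linear orders, Freeman, Brill, and Conitzer (2014) characterize IRV by a version of clone independence that constrains the entire elimination order. They ask whether other non-trivial rules qualify when the axiom constrains only the winners, as it does in Tideman's definition. The difficulty is that two different elimination orders can end with the same winner.

The characterizations of Boehmer, Bredereck, and Peters (2023) and Lederer (2026) also concern rules that output rankings. Goto (2026) classifies the one-round scoring rules that resist clones ranked in fixed proportions. Berker et al. (2025) and Delemazure (2026) study stronger clone axioms. To our knowledge, none of this work settles the winner-only question.

**Our results.** All rules use parallel-universe tie-breaking and are defined for every finite number of candidates. Scores are arbitrary real numbers unless we say otherwise. If a rule ever has a unique winner among two or more candidates, then either its last round is a majority vote, or this becomes true after reversing all ballots. Our main result classifies these rules.

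**Theorem 3.4.** *An elimination scoring rule with a majority runoff is independent of clones if and only if its scoring system is admissible in the sense of Definition 3.1.*

Admissibility is an explicit list of linear conditions on a small table of scores. In particular, once there are at least four candidates, the score of an indifference class can depend on very little. On a ballot with three or more classes, it depends only on whether the class is first, last or in between, and on whether it is a singleton. The classification includes an exceptional family in which cloning changes the elimination order of the non-clones but never changes the outcome.

Our second result answers the question of Freeman, Brill, and Conitzer.

**Theorem 4.1.** *On linear orders, an elimination scoring rule with a majority runoff is independent of clones if and only if, for some fixed $0\le q<2$, it uses $(1,0,\dots,0,q)$ in every earlier round. With monotone scores, the only elimination scoring rules that are independent of clones are IRV and the rule that always returns all candidates.*

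Our third result weakens two hypotheses of the theorem of Delemazure and Peters.

**Theorem 5.1.** *Among elimination scoring rules with arbitrary real scores, Approval-IRV is the only one that is independent of clones and respects cohesive majorities on profiles with at most four candidates. Four cannot be replaced by three.*

Delemazure and Peters treat the numbers of candidates one at a time, whereas our proofs use independence of clones on arbitrarily large candidate sets. For Theorem 4.1 this is unavoidable (Proposition 4.2).

## 2 Preliminaries

**Weak orders.** A *ballot* on a finite candidate set $C$ is a weak order, that is, a sequence of non-empty indifference classes that partition $C$. Its *order type* is the list of class sizes. We write $\{ab\}dc$ for the ballot $\{a,b\}\succ\{d\}\succ\{c\}$, which has type $(2,1,1)$. A ballot is *linear* if all its classes are singletons. A *profile* $P$ is a finite non-empty list of ballots, and $P_{-c}$ is the profile with candidate $c$ deleted.

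**Scoring systems.** A *scoring system* $s$ assigns to each order type $\tau$ a real vector $s(\tau)$, with one entry per class. It is *monotone* if all these vectors are non-increasing. A candidate receives the entry of its class from each ballot, and $S_P(c)$ is its total. We write $L(P)$ for the set of candidates with the lowest total.

Two operations leave $L$ unchanged: adding a constant to one vector, and multiplying all vectors for the same number of candidates by a positive number. We identify scoring systems that differ by these operations.

**Voting rules.** The *elimination scoring rule* of $s$ is given by $f(P)=C$ if $|C|=1$, and otherwise by
$$f(P)=\bigcup_{c\in L(P)}f(P_{-c}).$$
The union expresses parallel-universe tie-breaking. Approval-IRV uses $(1,0,\dots,0)$ for every order type, and IRV is its restriction to linear orders.

If $s(1,1)$ is constant, both finalists always win, so the rule never has a unique winner when $|C|\ge2$. If $s(1,1)$ is decreasing, we say that the rule has a *majority runoff*. If it is increasing, reversing all ballots produces a rule with a majority runoff. This reversal preserves independence of clones.

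**Axioms.** We use the definitions of Delemazure and Peters. A non-empty set $X\subseteq C$ is a *clone set* of $P$ if each ballot places each candidate outside $X$ above all of $X$, below all of $X$, or level with all of $X$. So on each ballot, $X$ either lies inside one class or is a union of consecutive classes.

Let $\hat P$ be the profile in which $X$ is contracted to a single candidate $x$. Let $\pi$ map the members of $X$ to $x$ and fix the other candidates. The rule is *independent of clones* if $\pi(f(P))=f(\hat P)$ always holds. We write $S$ and $\hat S$ for scores in $P$ and $\hat P$, and $\bar S(X)$ for the average score of the members of $X$.

A rule *respects cohesive majorities* if, whenever more than half of the voters have a common candidate in their top classes, every winner is in the top class of at least one of those voters.

## 3 Weak orders: Independence of clones

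### 3.1 Admissible scoring systems

**Definition 3.1.** Consider the following scoring system, with real parameters $q,t,e,u,\alpha,\beta,\gamma,\alpha_3,\gamma_3$. With two candidates it takes a majority vote. With more candidates, a ballot that has at least three classes gives these scores:

| | singleton class | larger class |
|---|---|---|
| top class | $1$ | $t$ |
| any middle class | $0$ | $e$ |
| bottom class | $q$ | $u$ |

On a ballot with two classes, the top class leads the bottom class by $\alpha$ if the top class is a singleton, by $\gamma$ if the bottom class is a singleton, and by $\beta$ otherwise. When there are exactly three candidates, $\alpha_3$ and $\gamma_3$ replace $\alpha$ and $\gamma$.

Put $\bar t=\max(\frac12,t)$, $\bar u=\max(\frac q2,u)$ and $\kappa=\frac{1-q}{2}$. The system is *admissible* if it satisfies (A), (B), and at least one of (C1) and (C2).

- **(A)** $0\le q<2$, $\;u\le1$, $\;\alpha>0$, $\;\alpha_3>0$.
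- **(B)** $t\le1$, $\;e\le0$, $\;u\le q$, $\;\gamma\le\beta\le\alpha$, $\;\bar t-u\le\alpha$, $\;\gamma\le t-\bar u$.
- **(C1)** $\alpha_3=\alpha$ and $\gamma_3=\gamma$.
- **(C2)** $q\le1$, $\;t=\frac12$, $\;u=\frac q2$, $\;\beta=\kappa$, $\;|\alpha_3-\alpha|\le\alpha-2\kappa$, $\;|\gamma_3-\gamma|\le-\gamma$.

Condition (C1) leaves seven parameters, and (C2) leaves six. Approval-IRV satisfies (C1) with $q=e=u=0$ and $t=\alpha=\beta=\gamma=1$. The further example of Delemazure and Peters has $t=\alpha=\beta=\gamma=\frac12$ instead. An admissible system is monotone exactly when $q=e=0$ and $\gamma\ge0$.

For a monotone example of (C2), take $q=e=u=\gamma=\gamma_3=0$, $t=\beta=\frac12$, $\alpha=2$ and $\alpha_3=1$. Suppose two voters submit $a\{bx\}$, three submit $bax$, and eight submit $xab$. Then $a$ is eliminated first. If $x$ is replaced by two clones that share its first places equally, then $b$ is eliminated first instead. In both elections, $x$ or one of its clones wins.

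### 3.2 Admissible rules are independent of clones

We use the usual induction for IRV (Tideman, 1987; Delemazure and Peters, 2024), in a form that only requires control of the average score of the clones.

**Lemma 3.2.** *Suppose that for every profile $P$ and clone set $X$ with $2\le|X|<|C|$,*

- *(a) $f(\hat P_{-c})\subseteq f(\hat P)$ for all $c\in L(P)\setminus X$, and*
- *(b) if $L(P)\cap X=\emptyset$, then $f(\hat P)\subseteq\bigcup_{c\in L(P)}f(\hat P_{-c})$.*

*Then $f$ is independent of clones. Moreover, (a) and (b) hold for $P$ and $X$ if, after adding a constant to all scores,*
$$S(c)=\hat S(c)\text{ for all }c\notin X,\qquad\text{and}\qquad\bar S(X)\le\hat S(x).\tag{$*$}$$
*The lemma also holds when restricted to linear profiles, or to a bounded number of candidates.*

*Proof.* We use induction on $|C|$. The cases $|X|=1$ and $X=C$ are immediate. Otherwise, by induction, $\pi(f(P_{-c}))$ equals $f(\hat P)$ for $c\in X$ and equals $f(\hat P_{-c})$ for $c\notin X$. By (a) and (b), the union of these sets over $c\in L(P)$ is $f(\hat P)$.

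Under $(*)$, each $c\in L(P)\setminus X$ has $S(c)\le\bar S(X)\le\hat S(x)$, so $c\in L(\hat P)$. This gives (a). If no clone is lowest, the first inequality is strict, so $L(P)=L(\hat P)$. This gives (b). ∎

**Theorem 3.3.** *The rule of every admissible scoring system is independent of clones.*

*Proof.* Let $2\le|X|<|C|$. Suppose that $X$ is a union of consecutive classes of a ballot with at least three classes. Since middle classes score at most $0$ and $q\ge0$, on this ballot
$$\bar S(X)\le\begin{cases}\bar t&\text{if $X$ contains the top class,}\\ \bar u&\text{if $X$ contains the bottom class,}\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
Note also that $\bar t\le1$ and $\bar u\le q$. Let $k$ be the number of candidates in $\hat P$. We verify (a) and (b) in three cases.

**Case 1: $k\ge4$, or $k=3$ and (C1) holds.** We check $(*)$ for each ballot.

- If $x$ is tied with another candidate, cloning changes no score.
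- If $x$ is a singleton class and the contracted ballot has at least three classes, the non-clones keep their scores, and (1) gives $\bar S(X)\le\hat S(x)$.
- If $x$ is alone above a single other class, then $x$ leads that class by $\alpha$. The clones lead it on average by $\beta$ or by at most $\bar t-u$. Both numbers are at most $\alpha$.
- If $x$ is alone below a single other class, its lead is $-\gamma$. The average lead of the clones is $-\beta$ or at most $\bar u-t$. Both numbers are at most $-\gamma$.

**Case 2: $k=3$ and (C2) holds.** Call the non-clones $a$ and $b$. Define
$$g=S(a)-S(b),\qquad \hat g=\hat S(a)-\hat S(b),\qquad h=\bar S(X)-\tfrac12\big(S(a)+S(b)\big).$$
Let $M$ be the larger of the two majority margins of $a$ over $x$ and of $b$ over $x$, and put
$$\Phi=h+\tfrac12|g-\hat g|+\kappa M.\tag{2}$$
Ignoring complete indifference, and up to exchanging $a$ and $b$, the ballots are as follows. We have added convenient constants and used (1).

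| contracted ballot | $\hat S(a),\hat S(b),\hat S(x)$ | $S(a),S(b)$ | $\bar S(X)$ is at most | $M$ |
|---|---|---|---|---|
| $xab$ | $0,\ q,\ 1$ | $0,\ q$ | $1/2$ | $-1$ |
| $abx$ | $1,\ 0,\ q$ | $1,\ 0$ | $q/2$ | $1$ |
| $axb$ | $1,\ q,\ 0$ | $1,\ q$ | $0$ | $1$ |
| $x\{ab\}$ | $0,\ 0,\ \alpha_3$ | $0,\ 0$ | $\kappa$ | $-1$ |
| $\{ab\}x$ | $0,\ 0,\ -\gamma_3$ | $0,\ 0$ | $-\kappa$ | $1$ |
| $a\{bx\}$ | $\alpha_3,\ 0,\ 0$ | $\alpha,\ 0$ | $0$ | $1$ |
| $\{ax\}b$ | $0,\ -\gamma_3,\ 0$ | $0,\ -\gamma$ | $0$ | $0$ |

Condition (C2) gives $0\le2\kappa\le\alpha_3\le2\alpha$ and $0\le-\gamma_3\le-2\gamma$. Each row therefore satisfies
$$\Phi\le0,\qquad\hat S(x)\ge2\bar S(X),\qquad\hat S(a)\le2S(a),\qquad\hat S(b)\le2S(b).$$
Since $\kappa\ge0$, the function $\Phi$ is subadditive, so these inequalities hold for the whole profile.

Suppose that $b\in L(P)$, and let $F=\bar S(X)-S(b)=h+g/2\ge0$. Then $\hat S(x)-\hat S(b)\ge2F$. It suffices to show that $f(\hat P_{-b})\subseteq f(\hat P)$, with equality if $F>0$.

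- If $\hat g>0$, then $b\in L(\hat P)$, and $L(\hat P)=\{b\}$ when $F>0$.
- If $\hat g=F=0$, then $b\in L(\hat P)$.
- Otherwise $\hat g\le0$ and $F-\hat g/2>0$. From $\Phi\le0$ we get $\kappa M\le-(F-\hat g/2)<0$, so $x$ beats both $a$ and $b$ by majority. Also $\hat S(x)-\hat S(a)\ge2F-\hat g>0$, so $x\notin L(\hat P)$. Hence $f(\hat P)=\{x\}=f(\hat P_{-b})$.

**Case 3: $k=2$.** Let $a$ be the only non-clone, and consider $S(a)-\bar S(X)$. For the moment, assume that $|C|\ge4$ or that (C1) holds.

A ballot with $a$ above $X$ contributes $\alpha$ or at least $1-\bar u$. This contribution is strictly positive. Indeed, $\alpha>0$, and if $X$ occupies several classes, then $\bar S(X)<1$ because $q<2$, $u\le1$, and some clone is in a middle class. A ballot with $X$ above $a$ contributes $-\gamma$ or at least $q-\bar t$. One ballot of each kind together contribute at least $0$, because (B) gives
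$$\alpha-\gamma\ge0,\quad\alpha+q-\bar t\ge q-u\ge0,\quad1-\bar u-\gamma\ge1-t\ge0,\quad(1-\bar t)+(q-\bar u)\ge0.$$
If $|C|=3$ and (C2) holds, the same is true with $\alpha_3$ and $\gamma_3$, since $\alpha_3>0$, $\alpha_3\ge1-q$ and $\gamma_3\le0$.

Now pair off opposing voters. If $a$ beats $x$ by majority, then $S(a)>\bar S(X)$, so $a\notin L(P)$. If they tie, then $S(a)\ge\bar S(X)$, so $L(P)\ne\{a\}$. These two statements give (a) and (b). ∎

### 3.3 Characterization

There are no other examples.

**Theorem 3.4.** *An elimination scoring rule with a majority runoff is independent of clones if and only if its scoring system is admissible.*

*Proof sketch.* One direction is Theorem 3.3. For the other, we first determine the vectors of linear orders (Theorem 4.1). With these we build a linear profile in which two candidates tie for elimination, both before and after a third is cloned, and in which the survivor of that tie wins.

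Adding a small amount of any ballot to this profile shows that cloning preserves the score differences between non-clones, provided that there were at least four candidates. This forces the table in Definition 3.1. Cloning inside symmetric profiles then gives (B). With three candidates, the clones must be so popular that they may win however the tie is broken. Working out when this hides every discrepancy gives (C2). The full proof is in Appendix A.3. ∎

## 4 Linear orders: Independence of clones

In this section, both the rule and the axiom are restricted to profiles of linear orders.

**Theorem 4.1.** *An elimination scoring rule with a majority runoff is independent of clones on linear profiles if and only if there is $q\in[0,2)$ such that it uses $(1,0,\dots,0,q)$ for every number $m\ge3$ of candidates. With monotone scores, the only elimination scoring rules that are independent of clones on linear profiles are IRV and the rule that always returns all candidates.*

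*Proof sketch.* Sufficiency follows from Theorem 3.3. For necessity, we split two candidates of a uniform profile into pairs of clones and perturb the order within one pair. An induction shows that the gaps between consecutive scores are $(1,\delta,\dots,\delta,-q)$, with the same $\delta$ and $q$ for all $m$. Two families of profiles with growing numbers of candidates then give $\delta=0$ and $q\ge0$. The full proof is in Appendix A.2. ∎

Every $q\ne0$ gives a rule different from IRV. Consider the nine-voter profile
$$3\,xab+2\,abx+2\,bxa+axb+bax.\tag{3}$$
Its majority relation is a cycle and its first places are equally distributed, so IRV returns all three candidates. The numbers of last places are distinct, so for $q\ne0$ there is a unique winner. The answer to the question of Freeman, Brill, and Conitzer is therefore negative for monotone scores and positive for general scores.

No argument that uses a bounded number of candidates can prove Theorem 4.1.

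**Proposition 4.2.** *For every $\bar m\ge3$, there is a monotone elimination scoring rule that has a majority runoff, differs from IRV on three candidates, and is independent of clones on linear profiles with at most $\bar m$ candidates.*

*Proof.* Use $(1,0,\dots,0,-\eta)$ for all $m\ge2$, where $0<\eta<2^{-\bar m}$. This rule differs from IRV on (3). Divide all scores by the number of voters, and let $\phi(B)$ be the fraction of voters whose first choice is in $B$.

We claim that in any profile $R$ with at most $\bar m$ candidates, $\phi(b)\le\eta$ implies $f(R_{-b})=f(R)$. Start with $B=\{b\}$, and keep adding candidates $c\notin B$ with $\phi(c)\le\phi(B)+\eta$ for as long as possible. Each addition at most doubles $\phi(B)+\eta$. At the end $\phi(B)\le2^{\bar m}\eta<1$, so some candidate lies outside $B$.

While only members of $B$ have been deleted, the remaining members score at most $\phi(B)$, and each outsider $c$ scores at least $\phi(c)-\eta>\phi(B)$. So in both $R$ and $R_{-b}$, all of $B$ is eliminated first. This proves the claim.

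We now apply Lemma 3.2. Cloning preserves the scores of non-clones, and the scores of the clones sum to $\hat S(x)$. If $\hat S(x)\ge0$, then $(*)$ holds. If $\hat S(x)<0$, every non-clone $b\in L(P)$ has a negative score, so $\phi(b)<\eta$. The claim gives $f(\hat P_{-b})=f(\hat P)$, which implies (a) and (b). ∎

## 5 Respecting cohesive majorities

With the classification available, four kinds of test profile suffice to single out Approval-IRV.

**Theorem 5.1.** *Among elimination scoring rules with arbitrary real scores, Approval-IRV is the only one that is independent of clones and respects cohesive majorities on profiles with at most four candidates. Four cannot be replaced by three.*

*Proof.* Delemazure and Peters (2024) prove that Approval-IRV satisfies both axioms. Conversely, the majority axiom for two candidates forces a majority runoff, so the scoring system is admissible by Theorem 3.4.

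In each profile below, more than half of the voters have $a$ but not $d$ in their top class. Hence $d$ must not win. The letter $N$ denotes a sufficiently large integer.

**Step 1: $q=0$.** Suppose $q>0$. Then $\gamma\le t-\bar u<1$, so $\gamma_3<1$ under both (C1) and (C2). In the profile
$$N\,\{ab\}d+N\,dab+adb,$$
the scores of $a,b,d$ are $N\gamma_3+1$, $\;N(\gamma_3+q)+q$ and $N$. So $a$ is eliminated, and then $d$ beats $b$, a contradiction.

**Step 2: $\gamma=\gamma_3=1$.** Otherwise both numbers are below $1$. We adapt a profile from Step 1.4 of the proof of Delemazure and Peters:
$$N\,\{abc\}d+4\,\{ab\}dc+4\,\{ac\}db+(N-3)\,dabc+4\,\{bd\}ca+4\,\{cd\}ba+bdca+cdba.$$
Candidate $a$ scores $N\gamma+8t$, candidates $b$ and $c$ score one point more, and $d$ scores $N-3+8t$. So $a$ is eliminated. Next, $b$ and $c$ score $N\gamma_3+O(1)$ and $d$ scores $N+O(1)$, so $d$ reaches the runoff. It beats either opponent by $N+6$ to $N+5$, a contradiction.

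It follows that (C1) holds. Now (B) gives $t=1$, $u\le0$, $\alpha\ge1-u$ and $1\le\beta\le\alpha$.

**Step 3: $\alpha=1$.** Suppose $\alpha>1$, and fix an integer $r$ with $r(\alpha-1)>1$. In the profile
$$N\,\{ab\}d+(r+1)\,adb+N\,d\{ab\}+r\,b\{ad\},$$
the scores of $a,b,d$ are $N+r+1$, $\;N+r\alpha$ and $N\alpha$. So $a$ is eliminated, and $d$ beats $b$ by one vote, a contradiction. Thus $\alpha=\beta=1$ and $u=0$.

**Step 4: $e=0$.** Suppose $e<0$. In the profile
$$2N\,\{abc\}d+adbc+N\,d\{ab\}c+N\,d\{ac\}b,$$
candidate $a$ scores $2N+2Ne+1$, candidates $b$ and $c$ score $2N+Ne$, and $d$ scores $2N$. So $a$ is eliminated. In both remaining rounds $d$ leads by one point, a contradiction.

All parameters now have their Approval-IRV values. For the last claim of the theorem, change only $e$ to $-1$. The resulting system is admissible and agrees with Approval-IRV on at most three candidates. By Step 4, its rule is not Approval-IRV. ∎

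## 6 Conclusion and Future Work

Among elimination scoring rules, independence of clones does most of the work in characterizing IRV and Approval-IRV. For linear orders and monotone scores, it excludes every other non-trivial rule. For weak orders and a majority runoff, it leaves finitely many parameters, and a majority condition on four candidates fixes them.

Two cases lie outside our classification. The first is that of rules whose final round is always a tie, which we have treated only for monotone scores on linear orders. The second is that of a bounded number of candidates, where Proposition 4.2 shows that further rules appear. It would also be interesting to extend the classification to elimination rules that break ties using secondary scores.

## References

- R. E. Berker, S. Casacuberta, I. Robinson, C. Ong, V. Conitzer, and E. Elkind (2025). From independence of clones to composition consistency: A hierarchy of barriers to strategic nomination. arXiv:2502.16973.
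- N. Boehmer, R. Bredereck, and D. Peters (2023). Rank aggregation using scoring rules. *AAAI 2023*. arXiv:2209.08856.
- T. Delemazure (2026). Independence of approximate clones. arXiv:2601.20779.
- T. Delemazure and D. Peters (2024). Generalizing Instant Runoff Voting to allow indifferences. *ACM EC 2024*. arXiv:2404.11407.
- R. Freeman, M. Brill, and V. Conitzer (2014). On the axiomatic characterization of runoff voting rules. *AAAI 2014*.
- L. Goto (2026). Characterizing the plurality rule via clone invariance. arXiv:2608.18798.
- P. Lederer (2026). Characterizations of sequential scoring rules in rank aggregation. arXiv:2612.04276.
- J. H. Smith (1973). Aggregation of preferences with variable electorate. *Econometrica* 41(6), 1027–1041.
- T. N. Tideman (1987). Independence of clones as a criterion for voting rules. *Social Choice and Welfare* 4(3), 185–206.
- H. P. Young (1975). Social choice scoring functions. *SIAM Journal on Applied Mathematics* 28(4), 824–838.

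## Appendix A: Delayed Proofs

### A.1 Signed profiles

Following Young (1975), we allow ballots to have rational weights of either sign, and call the result a *signed profile*. Scores are linear in the weights, so $L$ and $f$ extend to signed profiles by the same recursion. On the zero profile, every candidate wins. We reserve the word *profile* for non-zero signed profiles without negative weights. Independence of clones applies to these after clearing denominators.

A signed profile is *symmetric* if it is invariant under all permutations of the candidates. The *uniform* profile gives equal weight to all linear orders and has total weight $1$. To *split $x$ evenly* in a linear profile is to replace $x$ by a block of clones, dividing the weight of each ballot equally among the linear orders of the block.

We use three facts. Throughout, $\varepsilon>0$ is rational and sufficiently small.

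- **(F1)** Adding a symmetric signed profile, or multiplying by a positive rational, changes neither $L$ nor $f$. This remains true after deleting candidates.
- **(F2)** For fixed $P$ and $T$, we have $L(P+\varepsilon T)\subseteq L(P)$ and $f(P+\varepsilon T)\subseteq f(P)$. This holds because the finitely many strict score inequalities in $P$ and its restrictions persist.
- **(F3)** Let $f$ be independent of clones. Suppose that contracting one or more disjoint clone sets of a profile $P$ gives $\hat P$, and that $c\in L(P)$ is in none of these sets. Then $f(\hat P_{-c})=\pi(f(P_{-c}))\subseteq\pi(f(P))=f(\hat P)$.

Call a signed linear profile $T$ a *witness* for a set $Z$ of its candidates if $f(T_{-z})\not\subseteq f(T)$ for every $z\in Z$.

**Lemma A.1.** *Let $f$ be independent of clones, and suppose that $Z\subseteq A$ has a witness on the candidate set $A$. Let $Q$ be obtained from a symmetric profile $R$ on $A$ by replacing candidates outside $Z$ with clone sets. Then $L(Q)\not\subseteq Z$. If $Q$ is linear, the axiom is needed only on linear profiles.*

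*Proof.* By (F1), we may assume that the witness $T$ has positive weights. Insert the same clone sets into $T$, in any linear order, to obtain $T^*$. If $L(Q)\subseteq Z$, then by (F2) some $z\in Z$ is lowest in $Q+\varepsilon T^*$. This profile contracts to $R+\varepsilon T$. So (F3) and (F1) give $f(T_{-z})\subseteq f(T)$, a contradiction. ∎

Cloning inside a fully tied profile also appears in Goto (2026), for one-round rules. The witness is what makes this idea work when only the winner of the last round is observed.

### A.2 Proof of Theorem 4.1

For sufficiency, take $t=e=u=\beta=0$, $\alpha=\alpha_3=1$ and $\gamma=\gamma_3=-1$. This system is admissible for every $q\in[0,2)$, so Theorem 3.3 applies.

For necessity, let $f$ have a majority runoff and be independent of clones on linear profiles. Write $s^m$ for its vector on $m$ candidates, and $\Delta^m_i=s^m_i-s^m_{i+1}$ for the gaps.

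**Step 1: Three candidates.** For any $m\ge2$, put $a$ first on every ballot and order the other candidates uniformly. They form a clone set, so $a$ is the unique winner and is not lowest. Since the other candidates tie, $a$ has the strictly highest score. Negating this profile and applying (F1), we obtain a linear profile $E_a$ with $L(E_a)=\{a\}$.

Write $s^3=(p,0,q)$. The previous paragraph gives $p>q/2$. The profile $abc+acb+bca+cba$ contracts to a tie between $a$ and $\{b,c\}$, so $a$ is a winner and cannot be uniquely lowest. This gives $p+q\ge0$. The two inequalities imply $p>0$, so we may scale to $p=1$. Then $-1\le q<2$.

Call $m\ge3$ *regular* if, after scaling,
$$\Delta^m=(1,\delta,\dots,\delta,-q),$$
where $\delta$ is the middle gap for $m=4$. So far we know that $3$ is regular. For regular $m$, up to an additive constant,
$$s^m_i=\delta\left(\tfrac{m+1}{2}-i\right)+(1-\delta)\,\mathbf 1[i=1]+(q+\delta)\,\mathbf 1[i=m].\tag{4}$$
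For $m=3$ this formula holds with any value of $\delta$.

**Step 2: If $m\ge4$ is regular, then $|\delta|\le2(1+q)/(m-2)$.** Let $\Gamma=xab+abx+bxa$ and $\Gamma_\varepsilon=\Gamma+\varepsilon E_x$. In $\Gamma_\varepsilon$, candidate $x$ is eliminated and $a$ wins. If instead $a$ is deleted then $b$ wins, and if $b$ is deleted then $x$ wins. Thus $\Gamma_\varepsilon$ is a witness for $\{a,b\}$.

Split $x$ evenly into $m-2$ clones. By (F3), neither $a$ nor $b$ is lowest. Letting $\varepsilon\to0$, we see that in the split version of $\Gamma$, the clones score at most as much as $a$ and $b$. By (4), each clone scores $(1+q)/(m-2)$, while $a$ and $b$ score $1+q\mp\delta(m-3)/2$. The bound follows.

In particular, if $4$ is regular, then $(\delta,q)\ne(1,-1)$.

**Step 3: Witnesses.** Suppose that $3,\dots,k$ are regular. Let $A=\{x,y\}\cup Z$ have $k\ge3$ candidates, where $x,y\notin Z$. We show that $Z$ has a witness, and that $Z\cup\{y\}$ has one if $k\ne4$.

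For $k=3$, use $\Gamma_\varepsilon$ from Step 2.

For $k=4$, write $Z=\{z,z'\}$, and let $G$ consist of the four cyclic shifts of $xzyz'$. In $G_{-x}$, candidate $z$ scores $2+q$ and $y$ scores $1+q$. So $z$ reaches the runoff, and it beats $y$ by three to one. Hence $f(G_{-x})\subseteq\{z,z'\}$. By cyclic symmetry, $f(G_{-z})$ and $f(G_{-z'})$ are contained in $\{x,y\}$. All candidates tie in $G$, so $x$ is uniquely lowest in $G+\varepsilon E_x$. By (F2), this profile is a witness for $Z$.

For $k\ge5$, take the profile of weight $1$ that has $x$ and $y$ in positions $i$ and $i+1$ and orders $Z$ uniformly. Let $K_i$ be this profile minus its image under exchanging $x$ and $y$. Any rational combination $T$ of the $K_i$ has $T_{-x}=T_{-y}=0$. In $T$, the candidates $x$ and $y$ have scores $\sigma$ and $-\sigma$, and all others have score $0$. The same is true in $T_{-z}$, with a number $\sigma'$ that does not depend on $z\in Z$. The pairs $(\sigma,\sigma')$ of $K_1$, $K_2$ and $K_{k-2}$ are
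$$(1,1),\qquad\Big(\delta,\ \delta+\frac{1-\delta}{k-2}\Big),\qquad\Big(\delta,\ \delta-\frac{q+\delta}{k-2}\Big).$$
Since $(\delta,q)\ne(1,-1)$, these vectors span $\mathbb R^2$. So we can choose $T$ with $\sigma<0<\sigma'$.

Then $L(T)=\{x\}$, and hence $x\notin f(T)$. In $T_{-z}$, candidate $y$ is eliminated, which leaves the zero profile. Thus $x\in f(T_{-z})$ for all $z\in Z$, and also $x\in f(T_{-y})$. So $T$ is a witness for $Z\cup\{y\}$.

**Step 4: Every $m\ge3$ is regular.** Suppose that $3,\dots,m$ are regular. Take the uniform profile on $m-1$ candidates $\{x,y\}\cup Z$. Split $y$ evenly into $a,b$ to obtain $\hat Q$. Then split $x$ evenly into $x,x'$ to obtain $Q$.

By (4), in $\hat Q$ the candidates $a$ and $b$ score $\frac{1+q}{2(m-1)}$, and all others score $\frac{1+q}{m-1}$. So $a,b\in L(\hat Q)$. In $Q$, the candidates $a,b,x,x'$ tie by symmetry. If $Z\ne\emptyset$, then Step 3 and Lemma A.1 give $L(Q)\not\subseteq Z$. In either case $a,b\in L(Q)$.

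Let $W$ range over the rational combinations of differences $V-V'$. Here $V$ is a linear order in which both $\{a,b\}$ and $\{x,x'\}$ are adjacent pairs, and $V'$ is $V$ with $a$ and $b$ exchanged. All these orders occur in $Q$, so $P=Q+\varepsilon W$ is a profile with clone set $\{x,x'\}$.

Adding $W$ moves the scores of $a$ and $b$ by opposite amounts and changes no other score, both before and after contraction. Let $g(W)$ and $\hat g(W)$ be the values of $S(a)-S(b)$ in $W$ and in its contraction.

Suppose that $\hat g(W)<0\le g(W)$. Then $L(\hat P)=\{a\}$ and $b\in L(P)$. But $\hat P_{-b}=\hat Q_{-b}$ is symmetric, so $a\in f(\hat P_{-b})$, although $a\notin f(\hat P)$. This contradicts (F3).

Therefore $\hat g(W)<0$ implies $g(W)<0$. Both functions are linear, and $\hat g\ne0$ because $\Delta_1^m=1$. Hence $g$ is a positive multiple of $\hat g$. Scale $s^{m+1}$ so that $g=\hat g$. Now place $a,b$ in positions $i,i+1$, with $x,x'$ either below or above them. This gives
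$$\Delta_i^{m+1}=\Delta_i^m\quad(1\le i\le m-2),\qquad\Delta_i^{m+1}=\Delta_{i-1}^m\quad(3\le i\le m).$$
For $m=3$, these equations fix the two outer gaps, and the middle gap defines $\delta$. For $m\ge4$, they fix all gaps. So $m+1$ is regular.

Letting $m\to\infty$ in Step 2 now gives $\delta=0$. Thus $s^m=(1,0,\dots,0,q)$ for all $m\ge3$.

**Step 5: $q\ge0$.** Suppose $q=-\eta$ with $0<\eta\le1$, and choose an integer $r>6/\eta$. Consider the following profile on $a,b,x,c_1,\dots,c_r$.

- For each $i$, three voters submit $c_i\,b\,a\,c_r\cdots c_1\,x$, with $c_i$ omitted from the descending list.
- Another $2r$ voters rank $a$ first and $b$ last.

Candidate $x$ scores $-3r\eta$, candidate $b$ scores $-2r\eta$, and all others have positive scores. So $x$ is eliminated.

Suppose next that $a,b,c_j,\dots,c_r$ remain. Then $c_j$ scores $3-3(r-1)\eta<-2r\eta$, candidate $b$ scores at least $-2r\eta$, and all others have non-negative scores. So $c_1,\dots,c_r$ are eliminated in turn. Finally, $b$ beats $a$ by $3r$ to $2r$.

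Now split $x$ evenly into two clones. Each scores $-3r\eta/2$, so $b$ is uniquely lowest and loses. This contradicts independence of clones, and completes the proof of the first statement.

**Step 6: Monotone scores.** If $s^2$ is monotone and not constant, the rule has a majority runoff. Monotonicity then forces $q=0$, which gives IRV.

If $s^2$ is constant, put $a$ last on every ballot and order the other $m-1$ candidates uniformly. By independence of clones, $a$ is a winner, so it is not uniquely lowest. Hence $s^m_m$ is at least the average of the other entries. By monotonicity, $s^m$ is constant. So the rule always returns all candidates, and this rule is clearly independent of clones. ∎

### A.3 Proof of Theorem 3.4

By Theorem 3.3, only necessity remains. Let $f$ have a majority runoff and be independent of clones. By Theorem 4.1, we can scale the scoring system so that linear orders use $(1,0,\dots,0,q)$ for all $m\ge3$, where $0\le q<2$.

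**Step 1: Cloning preserves score differences.** Let $m\ge4$. Let $V$ be any ballot on $m+1$ candidates with clone set $\{x,x'\}$, and let $a,b$ be two other candidates. Write $g$ and $\hat g$ for $S(a)-S(b)$ in $V$ and in its contraction. We show that $g=\hat g$.

Replace $a,b$ by a new candidate $y$ and omit $x'$. This leaves $m-1\ge3$ candidates, including $x$, $y$ and some $z$. Let $U$ be the uniform profile on them, let $N$ be large, and put
$$R=NU+2\,(xz\cdots)-2\,(zx\cdots)+(y\cdots x).$$
The three displayed ballots are linear, and the first two agree after their second positions.

Apart from a large positive constant, the scores of $x,y,z$ are $2+q$, $1$ and $-2$, and all other scores are $0$. So $z$ is eliminated. What remains is a symmetric profile plus one ballot with $y$ first. In every later round, $y$ scores more than the candidate in second position on that ballot. Hence $f(R)=\{y\}$.

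Split $y$ evenly into $a,b$ to obtain $\hat Q$, and then split $x$ evenly into $x,x'$ to obtain $Q$. Each split halves the score of the split candidate and preserves all other scores. Since $S_R(y)<S_R(x)$ and $N$ is large,
$$L(Q)=L(\hat Q)=\{a,b\},\qquad\text{while}\qquad f(\hat Q_{-b})=\{a\}.$$

Suppose that $g\ne\hat g$. By symmetry between $a$ and $b$, we may assume $\hat g<g$. Let $K=(abxx'\cdots)-(baxx'\cdots)$, where the two linear orders agree after their second positions. Both occur in $Q$. Adding $K$ increases $S(a)-S(b)$ by $2$, both before and after contraction.

Choose a rational $w$ with $\hat g+2w<0<g+2w$, and let $P=Q+\varepsilon(V+wK)$. This is a profile with clone set $\{x,x'\}$. By (F2), we have $L(P)=\{b\}$, $L(\hat P)=\{a\}$ and $f(\hat P_{-b})=\{a\}$. This contradicts (F3).

**Step 2: The scores have the form in Definition 3.1.** For order types on at least four candidates, Step 1 has two consequences.

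- (i) Changing the size of one class preserves the score differences among the other classes. If its size is at least $2$ both before and after, all differences are preserved, because the class contains a non-clone at each step.
- (ii) Splitting a singleton class into two consecutive singleton classes preserves the differences among the other classes.

*Types with $\ell\ge4$ classes.* Consider the type whose $i$-th class has size $2$ and whose other classes are singletons. By (i), we can normalize it so that the singletons have their linear-order scores. Let $\psi_i^\ell$ be the resulting score of class $i$.

In an arbitrary type with $\ell$ classes, we compare two classes by shrinking all others to singletons. If both are non-singletons, we then compare each of them with a third class, shrinking the other one as well. By (i), it follows that up to a constant, every singleton has its linear-order score, and a non-singleton in position $i$ has score $\psi^\ell_i$.

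Now apply (ii) to a singleton above or below class $i$, and compare class $i$ with a singleton that is not split. We obtain
$$\psi_1^{\ell+1}=\psi_1^\ell,\qquad\psi^{\ell+1}_{\ell+1}=\psi^\ell_\ell,\qquad\psi_i^{\ell+1}=\psi_{i+1}^{\ell+1}=\psi_i^\ell\quad(1<i<\ell).$$
In particular, $\psi_2^4=\psi_3^5=\psi_3^4$. So there is one value $t$ for top classes, one value $e$ for middle classes, and one value $u$ for bottom classes.

*Types with three classes and at least four candidates.* Some class $i$ is not a singleton. To compare it with another class $j$, shrink the third class to a singleton and then split it in two. At least four candidates remain throughout. Classes $i$ and $j$ keep their sizes and their roles as top, middle or bottom. So their difference is the one given by the table.

*Types with two classes and at least four candidates.* By (i), the lead of the top class depends only on which class, if any, is a singleton. This defines $\alpha,\beta,\gamma$.

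Finally, the types $(1,2)$ and $(2,1)$ define $\alpha_3$ and $\gamma_3$.

**Step 3: Conditions (A) and (B).** Take an order type whose top class is a singleton. Put $a$ on top and arrange the other candidates in all possible ways. They form a clone set, so $a$ is the unique winner, and its score exceeds their average. The types $(1,2)$ and $(1,3)$ give $\alpha_3>0$ and $\alpha>0$. The types $(1,1,j)$ give $1>uj/(j+1)$ for all $j\ge2$, so $u\le1$. This proves (A).

For (B), let $\tau$ be a type on five candidates with exactly one singleton class. Let $R$ give equal weight to all ballots of type $\tau$. We replace a candidate $x$ by a clone set $X$ as follows. Where $x$ is tied with another candidate, all clones join its class, which changes no score. Where $x$ is the singleton, we arrange $X$ in a fixed order type $\rho$, using all arrangements equally.

Normalize the ballots so that the non-clones keep their scores. In the resulting profile $Q$, all non-clones tie and all clones tie. By Step 3 of Appendix A.2, the set of four non-clones has a witness. So by Lemma A.1, the clones do not score more than the non-clones. Therefore, on the ballots where $x$ was the singleton, the average score of $X$ is at most the former score of $x$. This gives the following inequalities, for all $j\ge2$.

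| $\tau$ | $\rho$ | inequality |
|---|---|---|
| $(1,2,2)$ | $(2)$ | $t\le1$ |
| $(2,1,2)$ | $(2)$ | $e\le0$ |
| $(2,2,1)$ | $(2)$ | $u\le q$ |
| $(1,4)$ | $(2)$ | $\beta\le\alpha$ |
| $(1,4)$ | $(1,1)$ | $\frac12-u\le\alpha$ |
| $(1,4)$ | $(j,1)$ | $\frac{j}{j+1}t-u\le\alpha$ |
| $(4,1)$ | $(2)$ | $-\beta\le-\gamma$ |
| $(4,1)$ | $(1,1)$ | $\frac q2-t\le-\gamma$ |
| $(4,1)$ | $(1,j)$ | $\frac{j}{j+1}u-t\le-\gamma$ |

Letting $j\to\infty$ gives (B).

**Step 4: If (C1) fails, then (C2) holds.** We consider profiles on $\{a,b,x,x'\}$ with clone set $X=\{x,x'\}$, and use the quantities $g,\hat g,h,M,\Phi$ from (2). Averaging a profile with its image under exchanging $x$ and $x'$ changes neither these quantities nor its contraction. So we may assume that the two clones have equal scores.

We need three signed profiles. All are supported on the eight linear orders in which both $\{a,b\}$ and $\{x,x'\}$ are adjacent.

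- $Q$ gives equal weight to these eight orders. All scores tie in $Q$, and all majority margins vanish. In $\hat Q$, the candidates $a$ and $b$ tie strictly below $x$.
- $K=abxx'-baxx'$ adds $2$ to both $g$ and $\hat g$. It does not affect $h$ or the margins against $x$.
- $J$ gives weight $\frac18$ to the four orders with $X$ on top, and weight $-\frac18$ to the other four. It adds $\kappa$ to $h$, subtracts $1$ from the margins of both $a$ and $b$ over $x$, and does not affect $g$ or $\hat g$.

We claim that for every profile $V$ with $g\ne\hat g$, and every rational $\theta<M$,
$$h+\tfrac12|g-\hat g|+\kappa\theta\le0.\tag{5}$$
Suppose not. By symmetry, assume $g>\hat g$. Choose a rational $w$ such that $\hat g+2w$ is negative and so close to $0$ that
$$g+2w>0\qquad\text{and}\qquad h+\kappa\theta+\tfrac12(g+2w)>0.$$
For large $N$, the signed profile $P=NQ+V+\theta J+wK$ is a profile with $L(P)=\{b\}$ and $L(\hat P)=\{a\}$. By (F3),
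$$f(\hat P_{-b})\subseteq f(\hat P)=f(\hat P_{-a}).$$
The left side is contained in $\{a,x\}$, and the right side in $\{b,x\}$. So $x$ belongs to both. Hence neither $a$ nor $b$ has a positive margin over $x$ in $\hat P$. But the larger of these margins is $M-\theta>0$. This contradiction proves (5).

Since (C1) fails, one of the ballots $a\{bxx'\}$ and $\{axx'\}b$ has $g\ne\hat g$. Call it $V_0$. Letting $\theta\to-\infty$ in (5) for $V_0$ gives $\kappa\ge0$, that is, $q\le1$.

Letting $\theta\to M$ gives $\Phi(V)\le0$ whenever $g\ne\hat g$. If $V$ has $g=\hat g$, we apply this to $V+\varepsilon V_0$ and let $\varepsilon\to0$. So $\Phi\le0$ on every ballot. We evaluate it on eight ballots.

| ballot | $\Phi$ | ballot | $\Phi$ |
|---|---|---|---|
| $\{xx'\}ab$ | $t-\frac12$ | $\{ab\}xx'$ | $\frac12-t$ |
| $ab\{xx'\}$ | $u-\frac q2$ | $xx'\{ab\}$ | $\frac q2-u$ |
| $\{xx'\}\{ab\}$ | $\beta-\kappa$ | $\{ab\}\{xx'\}$ | $\kappa-\beta$ |
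| $a\{bxx'\}$ | $\frac12\big(\lvert\alpha_3-\alpha\rvert-\alpha\big)+\kappa$ | $\{axx'\}b$ | $\frac12\big(\lvert\gamma_3-\gamma\rvert+\gamma\big)$ |

The first three rows give $t=\frac12$, $u=\frac q2$ and $\beta=\kappa$. The last row gives the two remaining inequalities of (C2). Hence the scoring system is admissible. ∎
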